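\documentclass{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sig}{\operatorname{Sig}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\sH}{\mathsf H}

\title{The Noise Floor of Orthogonalization and the Optimality of Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon orthogonalizes a noisy matrix gradient by taking its polar factor. Beneventano, Abdelmoneum and Poggio linearized this step at a square invertible gradient and found a critical batch size proportional to $\sum_{i\ne j}(\sigma_i+\sigma_j)^{-2}$. We determine how much of this noise a different orthogonalization can remove. We assume isotropic Gaussian noise and allow every flat-spectrum rule that commutes with orthogonal transformations on one side. This class includes Gram--Schmidt, Cholesky whitening, and polar steps with one-sided normalization or preconditioning. On average over the singular frames of the gradient, no such rule has smaller variance than the polar factor, and at a nonzero gradient only its constant orthogonal transforms tie. The statement is exact for every shape, rank and batch size. It also yields a matrix-valued Borell inequality. At a single square or tall gradient, a left-equivariant rule tuned to that gradient can reduce the variance by at most a factor of two. This factor is sharp in every square dimension above one. Finally, in the linearized regime, the frame-averaged lower bound holds for all smooth orthogonalizers with no symmetry assumption.
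\end{abstract}

\section{Introduction}

Orthogonalizing a matrix involves a choice. A column space has many orthonormal bases, and all of them have the same flat spectrum. Given
\[
X=U\Sigma V^\top,
\]
Muon~\cite{jordan} chooses
\[
P(X)=UV^\top .
\]
Gram--Schmidt makes another choice, and so does a polar step taken after rescaling the columns. When $X$ is a mini-batch gradient, the choice determines how much sampling noise reaches the weights.

Beneventano, Abdelmoneum and Poggio~\cite[Theorem~4]{source} measured this noise for $P$. Take an invertible $r\times r$ gradient with singular values $\sigma_i$, isotropic noise of variance $\nu^2$ per entry and sample, and no momentum. Their linearization gives the critical batch size
\begin{equation}\label{eq:source}
B_{\rm crit}=\frac{2\nu^2S(\sigma)}{r},\qquad S(\sigma)=\sum_{i\ne j}(\sigma_i+\sigma_j)^{-2}.
\end{equation}
This diverges as two singular values approach zero. We ask whether the cost belongs to the polar map, so that a better orthogonalization could avoid it.

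The polar map is not optimal at each individual gradient: a suitable preconditioner nearly halves \eqref{eq:source} at some of them. Nor does symmetrization settle the average case. Minimizing the variance of a flat update means maximizing the squared norm of its mean. That is a convex functional of the rule, so averaging the rule over a symmetry group moves it in the wrong direction. We instead compare an arbitrary rule with $P$ along the heat flow.

\paragraph{Contributions.} We prove three lower bounds.
\begin{itemize}
\item \textbf{Exact optimality at every batch size.} Among one-sided equivariant rules, $P$ has the largest frame-averaged signal. Among the flat ones, it has the least variance. Rectangular and rank-deficient gradients are included, and we identify all cases of equality (Theorem~\ref{thm:avg}).
\item \textbf{A sharp factor of two at a fixed gradient.} On square and tall matrices, tuning a flat left-equivariant rule to the true gradient can at best halve Muon's variance, at any noise level (Theorem~\ref{thm:point}).
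\item \textbf{A topological lower bound.} Formula \eqref{eq:source} is the least frame-averaged value attainable by any smooth orthogonalizer, equivariant or not (Theorem~\ref{thm:top}).
\end{itemize}

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Takeaway.} Under isotropic noise, Muon's variance is the price of equivariant orthogonalization. A rule that is quieter for some orientations of the gradient is noisier for others, and it loses on average.}}
\end{center}

\section{How This Paper Was Produced}

An AI model wrote this paper, and the proofs have not been refereed. No claim rests on an experiment or a numerical computation. Appendix~\ref{app:proofs} gives the full proofs.

\section{Related Work}

\paragraph{Critical batch size and Muon under noise.}
The signal-to-noise view of batch size comes from~\cite{mccandlish}. For Muon, \cite{sato} derives a critical batch size from convergence bounds. The paper~\cite{source} derives \eqref{eq:source} from the derivative of the polar map~\cite{mathias}, and leaves a full treatment of rectangular and rank-deficient gradients open. Xie~\cite{xie} studies the Gaussian-smoothed polar map and shows that it adds covariance relative to a linear update with the same response. Li et al.~\cite{li} study momentum as a denoising step before orthogonalization. These works analyze the polar map or its approximations. Our lower bounds range over the competing orthogonalizations.

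\paragraph{Other orthogonalizations.}
The polar factor is the nearest matrix with orthonormal columns~\cite{fanhoffman}, and the corresponding ZCA whitening distorts data least~\cite{kessy}. These properties compare input with output and do not bound the variance of the output. Recent optimizers use triangular whitening~\cite{mud} or normalize before the polar step~\cite{muoneq}. The authors of~\cite{vit} report that exact Cholesky whitening optimized less well than polar approximations. Huang et al.~\cite{huang} found empirically that ZCA fluctuates less than Cholesky or PCA whitening. Their model resamples a batch of activations, so it differs from ours.

\paragraph{Gaussian noise stability.}
Borell~\cite{borell} proved that half-spaces maximize Gaussian noise stability. The closest earlier theorem to ours is the full-dimensional vector-valued inequality of Hwang, Neeman, Parekh, Thompson and Wright~\cite[Theorem~5.1]{hnptw}, whose extremizer is $x/|x|$. It is equivalent to the one-row case of Corollary~\ref{cor:borell}. Their proof conditions on the radii and diagonalizes the remaining operator on the sphere. With several rows, the singular directions carry different weights and are coupled to each other. Controlling that coupling is the main step here. Heilman~\cite[Section~6]{heilman} noted the lack of a Borell inequality for maps bounded in operator norm. We prove one for equivariant maps of a single matrix, which does not cover his general setting.

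\paragraph{Borrowed tools.}
Singular-value coordinates and their rotational connection are classical in the $n$-body problem~\cite{littlejohn}. The rule that shows Theorem~\ref{thm:point} is sharp is the Eckart, or Procrustes, frame~\cite{eckart}. Our system \eqref{eq:A} is a singular-vector analogue of the one-particle eigenvector moment flow~\cite{bourgade}. Our monotone quantity has the form of a general relative entropy~\cite{mmp}. We also use the invariant-cone principle of~\cite{weinberger,hamilton}, and Croke's method of bounding energy by averaging over closed curves~\cite{croke}. We prove the versions we need.

\paragraph{Summary of distinction.}
Relative-entropy monotonicity normally relies on a positivity-preserving equation. The system solved by a general rule has no such structure. We recover monotonicity by combining Wirtinger's inequality with the fact that heat flow preserves the ordering of singular values of a two-sided equivariant field. To our knowledge, the resulting matrix inequalities are new.

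\section{Setup}

\paragraph{Noise model.}
Let $G\in\R^{m\times n}$ be the true gradient, and put $r=\min(m,n)$ and $k=|m-n|$. The optimizer observes
\[
X=G+\sqrt t\,Z,\qquad t=t(B)=\frac{1-\beta}{1+\beta}\cdot\frac{\nu^2}{B},
\]
where $Z$ has independent standard normal entries. This is the stationary law of an exponential moving average with momentum $\beta$ and batch size $B$, when $G$ is frozen and the sampling noise is isotropic Gaussian. We write $\sH_tu(G)=\E\,u(G+\sqrt tZ)$.

\begin{definition}[Equivariant rule]
An \emph{equivariant rule} is a Borel map $u:\R^{m\times n}\to\R^{m\times n}$ such that $\|u(X)\|_{\op}\le1$ and $u(OX)=O\,u(X)$ for all $X$ and all $O\in O(m)$. It is \emph{flat} if all $r$ singular values of $u(X)$ equal $1$ for almost every $X$.
\end{definition}

Transposition covers rules that are equivariant on the right. For $m\ge n$ and $X$ of full rank, equivariance says that $u(X)=X\,M(X^\top X)$ for an arbitrary matrix-valued function $M$ of the Gram matrix. Table~\ref{tab:rules} lists examples.

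\begin{table}[h]
\centering\small
\caption{Flat equivariant rules. Each may be set to zero where its formula is undefined.}\label{tab:rules}
\begin{tabular}{@{}ll@{}}
\toprule
Rule & $u(X)$\\
\midrule
Muon, or ZCA whitening & $P(X)$\\
Gram--Schmidt, or Cholesky whitening ($m\ge n$) & $XR^{-1}$, with $X^\top X=R^\top R$ the Cholesky factorization\\
Column normalization, then a polar step & $P\bigl(X\diag(X^\top X)^{-1/2}\bigr)$\\
Right preconditioning, then a polar step & $P(XA)$, with $A$ fixed and invertible\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[Signal and variance]
Set
\[
\Sig_t(u;G)=\|\sH_tu(G)\|_F^2,\qquad \Var_t(u;G)=\E\|u(X)-\sH_tu(G)\|_F^2 .
\]
A bar denotes the \emph{frame average}, for example $\overline{\Sig}_t(u;G)=\int_{O(n)}\Sig_t(u;GV)\,dV$ with Haar probability measure.
\end{definition}

For an equivariant rule, the frame averages depend only on the singular values of $G$. For $P$, averaging changes nothing. Every flat rule satisfies $\Sig_t+\Var_t=r$.

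\paragraph{The linearized regime.}
If $u$ is bounded and differentiable at $G$, dominated convergence gives
\begin{equation}\label{eq:lin}
\Var_t(u;G)=t\,\|u'(G)\|_{\HS}^2+o(t)\qquad(t\downarrow0),
\end{equation}
where $\HS$ denotes the Hilbert--Schmidt norm of the derivative. The critical batch size of~\cite{source}, applied to a general rule, is $\frac{1-\beta}{1+\beta}\nu^2\|u'(G)\|_{\HS}^2/r$. At a square positive diagonal matrix, the derivative of the polar map is~\cite{mathias}
\begin{equation}\label{eq:dP}
P'(\diag\sigma)[Y]_{ij}=\frac{Y_{ij}-Y_{ji}}{\sigma_i+\sigma_j}.
\end{equation}
For a tall matrix, the additional rows have entries $Y_{li}/\sigma_i$. Hence $\|P'(G)\|_{\HS}^2=2S(\sigma)+k\sum_i\sigma_i^{-2}$, as recorded in~\cite{source}.

\section{Theoretical Results}

\subsection{Optimality at Every Batch Size}

\noindent\textit{[Rules: equivariant. Gradient: any shape and rank, averaged over frames. Noise: any level.]}

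\begin{theorem}[Noise Optimality of the Polar Factor]\label{thm:avg}
Let $u$ be an equivariant rule, $G\in\R^{m\times n}$ and $t>0$. Then
\[
\overline{\Sig}_t(u;G)\le\Sig_t(P;G).
\]
In particular, $\overline{\Var}_t(u;G)\ge\Var_t(P;G)$ if $u$ is flat. If $G\neq0$, equality holds exactly when there is a constant $R\in O(n)$ with $u(X)=P(X)R$ for almost every $X$.
\end{theorem}

\begin{proof}[Proof sketch. Full proof in Appendix~\ref{app:avg}]
Let $f_i$ be the rows of $\sH_tu$ in the left singular basis of its argument, and let $g_i$ be the singular values of $\sH_tP$. Let $h$ solve the equation of $g$ backward in time. We show that the integral of $\sum_ih_i|f_i|^2/g_i$ does not increase. Each pair $i<j$ contributes one term of indefinite sign, with coefficient at most $g_ih_j+g_jh_i$. It also contributes two Wirtinger deficits, with coefficients $g_ih_i$ and $g_jh_j$. Together these form a sum of nonnegative terms once $(g_i-g_j)(h_i-h_j)\ge0$. An invariant-cone argument supplies this ordering.
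\end{proof}

\subsection{The Gain from Tuning to One Gradient}

\noindent\textit{[Rules: equivariant, and allowed to depend on $G$ and $t$. Gradient: fixed, $m\ge n$, any rank. Noise: any level.]}

\begin{theorem}[Sharp Factor of Two]\label{thm:point}
Let $m\ge n$, $G\in\R^{m\times n}$ and $t>0$. For an equivariant rule $u$, put $F=\sH_tu(G)$ and $p=\sH_tP(G)$.
\begin{enumerate}
\item[(i)] \textbf{Matrix bound.} $FF^\top\preceq(pp^\top)^{1/2}$.
\item[(ii)] \textbf{Variance bound.} If $u$ is flat, then $\Var_t(u;G)\ge n-\|p\|_*\ge\tfrac12\Var_t(P;G)$, where $\|\cdot\|_*$ is the nuclear norm.
\item[(iii)] \textbf{Sharpness.} For each $m=n\ge2$, the infimum of $\Var_t(u;G)/\Var_t(P;G)$ over flat equivariant $u$, gradients $G$ and $t>0$ equals $\tfrac12$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch. Full proof in Appendix~\ref{app:point}]
Equivariance fixes the derivatives of $\sH_tu$ along left rotations, so these directions contribute a damping term to the heat equation. The matrix $FF^\top$ is a subsolution of the resulting damped equation, and $(pp^\top)^{1/2}$ is a supersolution. Comparison gives (i), and taking traces gives (ii). The Eckart frame gives (iii).
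\end{proof}

\paragraph{Interpretation of part (ii).}
If $G$ has full rank, then $\E\|P(X)-P(G)\|_F^2=2(n-\|p\|_*)$. Thus Muon's whole mean squared error, bias included, is at most twice the variance of any flat equivariant competitor.

\subsection{A Lower Bound Without Symmetry}

\noindent\textit{[Rules: smooth, with no equivariance. Gradient: full rank, averaged over frames. Noise: linearized.]}

\medskip
Let $m\ge n$. A \emph{smooth orthogonalizer} is a $C^1$ map $u$ on the full-rank $m\times n$ matrices with two properties. The columns of $u(X)$ form an orthonormal basis of the column space of $X$, and $u(X)=X$ whenever $X^\top X=I$.

\begin{theorem}[Topological Noise Floor]\label{thm:top}
For every smooth orthogonalizer $u$ and every full-rank $G$ with singular values $\sigma$,
\[
\int_{O(m)}\int_{O(n)}\|u'(UGV)\|_{\HS}^2\,dV\,dU\ \ge\ 2S(\sigma)+(m-n)\sum_i\sigma_i^{-2}.
\]
The polar map attains equality.
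\end{theorem}

\begin{proof}[Proof sketch. Full proof in Appendix~\ref{app:top}]
For each pair $i<j$, the matrices with spectrum $\sigma$ are covered by loops of length $\sqrt2\pi(\sigma_i+\sigma_j)$. An orthogonalizer sends each loop to a noncontractible loop in $O(n)$, which cannot be short. Averaging the forced stretching gives $4(\sigma_i+\sigma_j)^{-2}$ per pair. Motion of the column space gives the remaining term.
\end{proof}

\subsection{Consequences and Interpretations}

For a target ratio $\theta>0$, define a critical batch size without linearization by
\[
B_\theta(u;G)=\inf\bigl\{B>0:\ \overline{\Sig}_{t(B)}(u;G)\ge\theta\,\overline{\Var}_{t(B)}(u;G)\bigr\}\in[0,\infty].
\]

\begin{corollary}[Smallest Critical Batch Size]
Every flat equivariant rule satisfies $B_\theta(u;G)\ge B_\theta(P;G)$ for all $G$ and $\theta$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:avg}, any batch size that meets the target for $u$ also meets it for $P$.
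\end{proof}

\begin{corollary}[Matrix-Valued Borell Inequality]\label{cor:borell}
Let $X,Y$ be $\rho$-correlated standard Gaussian $m\times n$ matrices, with $0<\rho<1$. Every equivariant rule satisfies
\[
\E\langle u(X),u(Y)\rangle\le\E\langle P(X),P(Y)\rangle .
\]
Equality holds exactly when $u=P(\cdot)R$ almost everywhere for some $R\in O(n)$.
\end{corollary}

\begin{proof}
Write $X=\sqrt\rho Z_0+\sqrt{1-\rho}Z_1$ and $Y=\sqrt\rho Z_0+\sqrt{1-\rho}Z_2$ with independent standard Gaussian $Z_i$. The left side equals $\E\,\overline{\Sig}_{1-\rho}(u;\sqrt\rho Z_0)$, so Theorem~\ref{thm:avg} applies.
\end{proof}

\begin{corollary}[Heavy-Tailed Noise]\label{cor:mix}
The inequalities of Theorems~\ref{thm:avg} and~\ref{thm:point} remain true if $t$ is a positive random variable independent of $Z$, with means and variances taken over both $t$ and $Z$. This includes isotropic Student noise.
\end{corollary}

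Appendix~\ref{app:mix} proves Corollary~\ref{cor:mix}.

\section{Examples}

\paragraph{Gram--Schmidt can need twice the batch.}
At $G=I_n$, the derivative of Gram--Schmidt in direction $Y$ is the skew matrix with the same strictly lower triangle as $Y$. Its squared Hilbert--Schmidt norm is $n(n-1)$, while $2S=n(n-1)/2$. By equivariance, the same values hold at every orthogonal $G$.

\paragraph{The shape condition in Theorem~\ref{thm:point} cannot be dropped.}
For $m=1<n$, take $u(x)=\operatorname{sign}(x_1)e_1^\top$ and $G=e_1^\top$. The variance of $u$ is exponentially small in $1/t$, while that of $P$ is $(n-1)t+o(t)$.

\paragraph{Isotropy cannot be dropped.}
Let $m=n=2$ and add noise only to the second column. Near any invertible matrix, Gram--Schmidt does not depend on that column, so its variance is exponentially small. By \eqref{eq:dP}, the variance of $P$ has order $t$ at every orthogonal $G$.

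\paragraph{Some restriction on the rule is needed.}
A constant flat rule has variance zero.

\section{Discussion}

\paragraph{What the theorems prove.}
Within the stated classes, changing the orthogonalization cannot improve \eqref{eq:source} on average over frames. At one square gradient, the best improvement by a flat equivariant rule is a factor of two. Both conclusions extend to the exact variance, including at rank-deficient gradients where the linearization is unavailable.

\paragraph{Limitations.}
The results concern one update at a frozen gradient. They do not rank optimizers by training loss. They leave room for gains from anisotropic noise, from updates that are not flat, and from entrywise preprocessing that breaks both symmetries. Theorem~\ref{thm:point} compares variances at equal batch size. We convert it to a factor of two in batch size only in the linearized regime.

\paragraph{Open problems.}
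For $m\ge n$, does $\Sig_t(u;G)\le\Sig_{t/2}(P;G)$ hold for every equivariant rule and every $G$? If so, doubling Muon's batch would always match any tuned competitor. The best constant in Theorem~\ref{thm:point}(ii) for a given tall shape is also left open.

\begin{thebibliography}{99}\small
\bibitem{jordan} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{source} P. Beneventano, M. Abdelmoneum, T. Poggio. The spectral dynamics and noise geometry of Muon. arXiv:2606.08388, 2026.
\bibitem{mccandlish} S. McCandlish, J. Kaplan, D. Amodei, et al. An empirical model of large-batch training. arXiv:1812.06162, 2018.
\bibitem{sato} N. Sato, H. Naganuma, H. Iiduka. Convergence bound and critical batch size of Muon optimizer. Preprint, 2025.
\bibitem{mathias} R. Mathias. Perturbation bounds for the polar decomposition. \emph{SIAM J. Matrix Anal. Appl.} 14, 1993.
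\bibitem{xie} X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.
\bibitem{li} X. Li, Z. Zhang, W. Liu, H. Bao. Denoise first, orthogonalize later: Understanding momentum in Muon via spectral filtering. arXiv:2606.03899, 2026.
\bibitem{fanhoffman} K. Fan, A. J. Hoffman. Some metric inequalities in the space of matrices. \emph{Proc. Amer. Math. Soc.} 6, 1955.
\bibitem{kessy} A. Kessy, A. Lewin, K. Strimmer. Optimal whitening and decorrelation. \emph{Amer. Statist.} 72, 2018.
\bibitem{mud} B. S. Southworth, S. Thomas. Beyond Muon: MUD (MomentUm Decorrelation) for faster transformer training. arXiv:2603.17970, 2026.
\bibitem{muoneq} D. Chang et al. MuonEq: Balancing before orthogonalization with lightweight equilibration. arXiv:2603.28254, 2026.
\bibitem{vit} B. S. Southworth, S. Jiang, D. McBride, E. C. Cyr, S. Thomas. Muon in vision transformers: Optimizer-recipe interactions and gradient spectra. arXiv:2605.24770, 2026.
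\bibitem{huang} L. Huang, L. Zhao, Y. Zhou, F. Zhu, L. Liu, L. Shao. An investigation into the stochasticity of batch whitening. arXiv:2003.12327, 2020.
\bibitem{borell} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1985.
\bibitem{hnptw} Y. Hwang, J. Neeman, O. Parekh, K. Thompson, J. Wright. Unique Games hardness of Quantum Max-Cut, and a conjectured vector-valued Borell's inequality. arXiv:2111.01254, 2021.
\bibitem{heilman} S. Heilman. A moment majorization principle for random matrix ensembles. arXiv:1603.05620, 2016.
\bibitem{littlejohn} R. G. Littlejohn, M. Reinsch. Gauge fields in the separation of rotations and internal motions in the $n$-body problem. \emph{Rev. Mod. Phys.} 69, 1997.
\bibitem{eckart} C. Eckart. Some studies concerning rotating axes and polyatomic molecules. \emph{Phys. Rev.} 47, 1935.
\bibitem{bourgade} P. Bourgade, H.-T. Yau. The eigenvector moment flow and local quantum unique ergodicity. \emph{Comm. Math. Phys.} 350, 2017.
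\bibitem{mmp} P. Michel, S. Mischler, B. Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.} 84, 2005.
\bibitem{weinberger} H. F. Weinberger. Invariant sets for weakly coupled parabolic and elliptic systems. \emph{Rend. Mat.} 8, 1975.
\bibitem{hamilton} R. S. Hamilton. Four-manifolds with positive curvature operator. \emph{J. Differential Geom.} 24, 1986.
\bibitem{croke} C. B. Croke. Lower bounds on the energy of maps. \emph{Duke Math. J.} 55, 1987.
\bibitem{edelman} A. Edelman, N. R. Rao. Random matrix theory. \emph{Acta Numerica} 14, 2005.
\end{thebibliography}

\appendix

\section{Scope Comparison with Earlier Work}

\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Work & Input & Noise level & Compared with\\
\midrule
\cite{source} & Square, invertible & Linearized & No other rule\\
\cite{xie} & Any matrix & Any & A response-matched linear update\\
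\cite{hnptw} & One row & Any & All maps into the unit ball\\
This paper & Any matrix & Any & All equivariant maps into the spectral-norm ball\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{The Heat Equation in Singular-Value Coordinates}

\paragraph{Notation.}
For $\sigma\in\R^r$, let $D_\sigma$ be the $m\times n$ matrix with diagonal $\sigma$. Put $E_{ij}=e_ie_j^\top-e_je_i^\top$ and $T_i=I-2e_ie_i^\top$, of whatever square size a product requires. Let $\cC=\{\sigma_1\ge\dots\ge\sigma_r\ge0\}$, with interior $\cC^\circ$. On $\cC^\circ$ define
\[
w=\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^k,\qquad
\cR=w^{-1}\dv(w\nabla\,\cdot\,),\qquad
a_{ij}=\frac{\sigma_i^2+\sigma_j^2}{(\sigma_i^2-\sigma_j^2)^2},\qquad
b_{ij}=\frac{2\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}.
\]
Here $\nabla$, $\dv$ and $\partial_i$ act on $\sigma$. We have $0<b_{ij}<1$ and
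\begin{equation}\label{eq:ab}
2a_{ij}=(\sigma_i-\sigma_j)^{-2}+(\sigma_i+\sigma_j)^{-2},\qquad
2a_{ij}b_{ij}=(\sigma_i-\sigma_j)^{-2}-(\sigma_i+\sigma_j)^{-2}.
\end{equation}
For functions on $O(n)$, set $L_{ij}\phi(V)=\frac{d}{d\theta}\phi(e^{\theta E_{ij}}V)|_{\theta=0}$. This operator is skew-adjoint for Haar measure. On the rows $v_l$ of $V$ it acts by $L_{ij}v_i=v_j$, $L_{ij}v_j=-v_i$, and $L_{ij}v_l=0$ otherwise.

\paragraph{Three standard facts.}
\begin{enumerate}
\item[(F1)] The singular-value map pushes Lebesgue measure on $\R^{m\times n}$ forward to a constant multiple of $w\,d\sigma$ on $\cC$~\cite{edelman}.
\item[(F2)] Let $J$ be a locally Lipschitz vector field on $\cC$ that decays faster than any power, together with its derivative. If $J_r=0$ on $\{\sigma_r=0\}$, then $\int_{\cC}\dv(wJ)\,d\sigma=0$. This is the divergence theorem, since $w$ vanishes on the other faces.
\item[(F3)] Let $\Pi$ be the projection onto a closed convex cone, and $\Psi(x)=\frac12|x-\Pi x|^2$. Then $\Psi$ is convex, and its gradient $x-\Pi x$ is Lipschitz and monotone. For smooth $x(\sigma)$ and $z=x-\Pi x$, it follows that almost everywhere
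\[
\cR[\Psi(x)]=\langle z,\cR x\rangle+\sum_l\langle\partial_lz,\partial_lx\rangle\ge\langle z,\cR x\rangle .
\]
\end{enumerate}

\paragraph{Profiles.}
Let $F:\R^{m\times n}\to\R^{m\times n}$ be smooth with $F(OX)=OF(X)$ for all $O\in O(m)$. Its \emph{profile} $f(\sigma,V)\in\R^{r\times n}$ consists of the first $r$ rows $f_1,\dots,f_r$ of $F(D_\sigma V)$. Any further rows vanish, because $T_lD_\sigma=D_\sigma$ for $l>r$. The profile is smooth on all of $\R^r\times O(n)$. We have $D_{T_i\sigma}=T_iD_\sigma=D_\sigma T_i$ for $i\le r$, and $D_\sigma T_j=D_\sigma$ for $j>r$. These identities give two parity properties.
\begin{enumerate}
\item[(P1)] The row $f_i$ is odd in $\sigma_i$ and even in the other coordinates of $\sigma$.
\item[(P2)] $f_i(\sigma,T_iV)=-f_i(\sigma,V)$, and $f_i(\sigma,T_jV)=f_i(\sigma,V)$ for $j\ne i$.
\end{enumerate}
Call $F$ \emph{two-sided} if also $F(XV)=F(X)V$ for all $V\in O(n)$. Then (P2) forces $f_i=g_i(\sigma)v_i$ for scalar functions $g_i$. We call $g$ the \emph{spectral profile}. It satisfies (P1), and permuting the coordinates of $\sigma$ permutes those of $g$.

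\begin{lemma}[Laplacian]\label{lem:lap}
On $\cC^\circ\times O(n)$, the profile of $\Delta F$ is
\begin{equation}\label{eq:lap}
\cR f+\sum_{i<j\le r}a_{ij}\bigl(L_{ij}^2+E_{ij}^2-2b_{ij}E_{ij}L_{ij}\bigr)f+\mathcal Nf,
\end{equation}
where $\mathcal N=-k\diag(\sigma_i^{-2})$ if $m\ge n$, and $\mathcal N=\sum_{i\le r<j\le n}\sigma_i^{-2}L_{ij}^2$ if $m<n$. If $F$ is two-sided, the spectral profile of $\Delta F$ is $\cR g-\cA g$, where
\begin{equation}\label{eq:A}
(\cA x)_i=\sum_{j\ne i}2a_{ij}(x_i-b_{ij}x_j)+\frac{kx_i}{\sigma_i^2}
=\sum_{j\ne i}\Bigl[\frac{x_i-x_j}{(\sigma_i-\sigma_j)^2}+\frac{x_i+x_j}{(\sigma_i+\sigma_j)^2}\Bigr]+\frac{kx_i}{\sigma_i^2}.
\end{equation}
\end{lemma}

\begin{proof}
We sum second derivatives over an orthonormal basis at $D_\sigma V$. For a curve $c$ we use $F''[c',c']=(F\circ c)''-F'[c'']$. The directions $e_ie_i^\top V$ contribute $\sum_i\partial_i^2f$.

For $i<j\le r$, take $c_\pm(\theta)=e^{\pm\theta E_{ij}}D_\sigma e^{\theta E_{ij}}V$. At $\theta=0$,
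\[
c_\pm'=(\sigma_i\pm\sigma_j)(e_ie_j^\top\mp e_je_i^\top)V,\qquad
c_\pm''=-2(\sigma_i\pm\sigma_j)D_{e_i\pm e_j}V .
\]
The first $r$ rows of $F(c_\pm(\theta))$ are $e^{\pm\theta E_{ij}}f(\sigma,e^{\theta E_{ij}}V)$. So the two unit directions contribute
\[
\frac{(L_{ij}\pm E_{ij})^2f}{2(\sigma_i\pm\sigma_j)^2}+\frac{(\partial_i\pm\partial_j)f}{\sigma_i\pm\sigma_j}.
\]

Now let $i\le r<j$. If $m>n$, take $c=e^{\theta E_{ij}}D_\sigma V$, with $c'=-\sigma_ie_je_i^\top V$. If $m<n$, take $c=D_\sigma e^{\theta E_{ij}}V$, with $c'=\sigma_ie_ie_j^\top V$. In both cases $c''=-\sigma_iD_{e_i}V$. The contribution is $\sigma_i^{-1}\partial_if-\sigma_i^{-2}e_ie_i^\top f$ in the first case, and $\sigma_i^{-1}\partial_if+\sigma_i^{-2}L_{ij}^2f$ in the second.

These $r+r(r-1)+rk=mn$ directions are orthogonal. The first-order terms in $\sigma$ sum to $\nabla\log w\cdot\nabla f$, and \eqref{eq:ab} gives \eqref{eq:lap}. Substituting $f_i=g_iv_i$ gives \eqref{eq:A}.
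\end{proof}

From now on, $f(t,\sigma,V)$ is the profile of $\sH_tu$, and $g(t,\sigma)$ is the spectral profile of $\sH_tP$. Both fields solve $2\partial_tF=\Delta F$, are real analytic in the matrix variable, and have spectral norm at most $1$. Their derivatives are bounded, locally uniformly in $t>0$.

\begin{lemma}[The mean polar update]\label{lem:g}
For $\sigma\in\R^r$ with $\sigma_i>0$, we have $0<g_i\le1$. For $\sigma\in\cC$, we have $g\in\cC$. For $\sigma\in\cC^\circ$, every $g_i$ tends to $1$ as $t\downarrow0$.
\end{lemma}

\begin{proof}
The nuclear norm is Lipschitz and has gradient $P$ at full-rank matrices. Hence $g=\nabla\phi$ for $\phi(\sigma)=\E\|D_\sigma+\sqrt tZ\|_*$. This function is convex, analytic, and invariant under signed permutations. So $g_i$ is odd and nondecreasing in $\sigma_i$. If it vanished at some $\sigma_i>0$, it would vanish on an interval, and hence on that whole coordinate line. This is impossible because $\phi$ is unbounded along the line.

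Monotonicity of $\nabla\phi$, applied to $\sigma$ and to $\sigma$ with coordinates $i,j$ exchanged, gives $(g_i-g_j)(\sigma_i-\sigma_j)\ge0$. With continuity, this proves $g\in\cC$ on $\cC$. The last claim follows from continuity of $P$ at full-rank matrices.
\end{proof}

\subsection{Heat Flow Preserves the Ordering}

Let $\psi:\cC^\circ\to\cC$ be smooth and compactly supported. The formula $q(UD_\sigma V)=UD_{\psi(\sigma)}V$, extended by zero, defines a smooth and compactly supported two-sided field.

\begin{lemma}[Order preservation]\label{lem:order}
The spectral profile $\eta(s,\sigma)$ of $\sH_sq$ lies in $\cC$ for all $s\ge0$ and $\sigma\in\cC$.
\end{lemma}

\begin{proof}
\emph{Step 1: $-\cA$ points into the cone.} Fix $\sigma\in\cC^\circ$ and $x\in\cC$. We claim that $x-\delta\cA x\in\cC$ for small $\delta>0$. Only the constraints that are tight at $x$ need checking.

If $x_r=0$, the first form of \eqref{eq:A} gives $(\cA x)_r\le0$. If $x_i=x_{i+1}$, we need $(\cA x)_i\le(\cA x)_{i+1}$. Compare the second form of \eqref{eq:A} term by term.
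\begin{itemize}
\item The terms that couple $i$ with $i+1$ are equal.
\item For $j<i$, the common numerator $x_i-x_j$ is nonpositive, and $|\sigma_i-\sigma_j|<|\sigma_{i+1}-\sigma_j|$.
\item For $j>i+1$, that numerator is nonnegative, and $|\sigma_i-\sigma_j|>|\sigma_{i+1}-\sigma_j|$.
\item The remaining terms have equal nonnegative numerators, and larger denominators for $i$ than for $i+1$.
\end{itemize}
This proves the claim.

\emph{Step 2: the distance to the cone is a subsolution.} Apply (F3) to the cone $\cC$, with $z=\eta-\Pi\eta$. We have $\langle z,\Pi\eta\rangle=0$, and $\langle z,x\rangle\le0$ for all $x\in\cC$. Step~1 at the point $\Pi\eta$ therefore gives $\langle z,\cA\Pi\eta\rangle\ge0$. The matrix $\cA$ is symmetric and diagonally dominant with nonnegative diagonal, so $\langle z,\cA z\rangle\ge0$. Thus $\langle z,\cA\eta\rangle\ge0$, and almost everywhere
\[
2\partial_s\Psi(\eta)=\langle z,\cR\eta-\cA\eta\rangle\le\cR[\Psi(\eta)].
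\]

\emph{Step 3: integration.} Let $J=\nabla[\Psi(\eta)]=\sum_iz_i\nabla\eta_i$. It has the decay required in (F2), because $\sH_sq$ is a Schwartz function, uniformly for bounded $s$. On $\{\sigma_r=0\}$, (P1) gives $\eta_r=0$ and $\partial_r\eta_i=0$ for $i<r$. Also $(\Pi\eta)_r=0$ there. Otherwise, replacing that coordinate by zero would give a point of $\cC$ closer to $\eta$. Hence $z_r=0$ and $J_r=0$ on this face. By (F2), $\int_{\cC}\Psi(\eta)\,w\,d\sigma$ is nonincreasing in $s$. It starts at zero, so it stays zero.
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:avg}}\label{app:avg}

In this subsection, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ applied to rows refer to $L^2(O(n);\R^n)$. If $G$ has singular values $\sigma$, then
\begin{equation}\label{eq:sig}
\overline{\Sig}_t(u;G)=\sum_i\|f_i(t,\sigma)\|^2,\qquad \Sig_t(P;G)=\sum_ig_i(t,\sigma)^2 .
\end{equation}
Fix $\tau>0$, and take $\psi,q,\eta$ as in Lemma~\ref{lem:order}. Put $h(t)=\eta(\tau-t)$ for $0\le t\le\tau$. Then $h\in\cC$ on $\cC$, and $2\partial_th=-\cR h+\cA h$.

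\paragraph{Step 1: A nonnegative dissipation.}
On $\cC^\circ$ set $y_i=f_i/g_i$ and $\omega_i=g_ih_i\ge0$. For $i\le r$ and $j\le n$ with $j\ne i$, put
\[
W_{ij}=\|L_{ij}y_i\|^2-\|y_i\|^2 .
\]
Since $e^{\pi E_{ij}}=T_iT_j$, (P2) shows that $\theta\mapsto y_i(e^{\theta E_{ij}}V)$ changes sign under a shift by $\pi$. It therefore has mean zero on $[0,2\pi]$. Wirtinger's inequality, averaged over $V$, gives $W_{ij}\ge0$. Equality holds only if $L_{ij}^2y_i=-y_i$.

For $i<j\le r$, put
\begin{align*}
M_{ij}&=\|y_i\|^2+\|y_j\|^2+2\langle y_i,L_{ij}y_j\rangle,\\
Q_{ij}&=\omega_iW_{ij}+\omega_jW_{ji}+b_{ij}(g_ih_j+g_jh_i)M_{ij}.
\end{align*}
Skew-adjointness gives $M_{ij}+W_{ij}=\|L_{ij}y_i-y_j\|^2$ and $M_{ij}+W_{ji}=\|L_{ij}y_j+y_i\|^2$. Because $g$ and $h$ both lie in $\cC$,
\[
\omega_i+\omega_j-(g_ih_j+g_jh_i)=(g_i-g_j)(h_i-h_j)\ge0 .
\]
So $b_{ij}(g_ih_j+g_jh_i)=\lambda(\omega_i+\omega_j)$ for some $\lambda\in[0,b_{ij}]$, and
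\begin{equation}\label{eq:sos}
Q_{ij}=(1-\lambda)(\omega_iW_{ij}+\omega_jW_{ji})+\lambda\omega_i\|L_{ij}y_i-y_j\|^2+\lambda\omega_j\|L_{ij}y_j+y_i\|^2\ge0 .
\end{equation}
Consequently the following quantity is nonnegative:
\begin{align*}
\cD={}&\sum_{l}\omega_l\|\nabla y_l\|^2
+\sum_{i<j\le r}a_{ij}\Bigl(Q_{ij}+\sum_{l\ne i,j}\omega_l\|L_{ij}y_l\|^2\Bigr)\\
&+\sum_{i\le r<j\le n}\sigma_i^{-2}\Bigl(\omega_iW_{ij}+\sum_{l\ne i}\omega_l\|L_{ij}y_l\|^2\Bigr).
\end{align*}
Here $l$ ranges over $1,\dots,r$, and the second line is empty when $m\ge n$.

\paragraph{Step 2: The evolution identity.}
We claim that on $(0,\tau]\times\cC^\circ$,
\begin{equation}\label{eq:evol}
2\partial_t\sum_i\frac{h_i}{g_i}\|f_i\|^2=w^{-1}\dv(wJ)-2\cD,\qquad
J=\sum_i\Bigl[\omega_i\nabla\|y_i\|^2+\|y_i\|^2(h_i\nabla g_i-g_i\nabla h_i)\Bigr].
\end{equation}
The left side equals
\[
\sum_i\Bigl[2h_i\langle y_i,2\partial_tf_i\rangle-h_i\|y_i\|^2(\cR g-\cA g)_i-g_i\|y_i\|^2(\cR h-\cA h)_i\Bigr],
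\]
and $2\partial_tf$ is given by \eqref{eq:lap}. We sort the terms into three groups.

\emph{Terms containing $\cR$.} By the product rule,
\[
\sum_i\Bigl[2h_i\langle y_i,\cR(g_iy_i)\rangle-\|y_i\|^2(h_i\cR g_i+g_i\cR h_i)\Bigr]
=w^{-1}\dv(wJ)-2\sum_i\omega_i\|\nabla y_i\|^2 .
\]

\emph{Terms containing $a_{ij}$.} Fix $i<j\le r$, and drop the indices on $a,b,L$. The corresponding summand of \eqref{eq:lap} has
\[
\text{row }i:\ a(L^2f_i-f_i-2bLf_j),\qquad
\text{row }j:\ a(L^2f_j-f_j+2bLf_i),\qquad
\text{other rows}:\ aL^2f_l .
\]
Using $\langle y_j,Ly_i\rangle=-\langle y_i,Ly_j\rangle$, these rows contribute
\[
-2a\Bigl[\sum_l\omega_l\|Ly_l\|^2+\omega_i\|y_i\|^2+\omega_j\|y_j\|^2+2b(g_ih_j+g_jh_i)\langle y_i,Ly_j\rangle\Bigr].
\]
The matching parts of $\cA g$ and $\cA h$ contribute
\[
2a\Bigl[2\omega_i\|y_i\|^2+2\omega_j\|y_j\|^2-b(g_ih_j+g_jh_i)\bigl(\|y_i\|^2+\|y_j\|^2\bigr)\Bigr].
\]
The sum is $-2a\bigl(Q_{ij}+\sum_{l\ne i,j}\omega_l\|Ly_l\|^2\bigr)$.

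\emph{Rectangular terms.} The last term of \eqref{eq:A} contributes $2k\sum_i\sigma_i^{-2}\omega_i\|y_i\|^2$. If $m\ge n$, the operator $\mathcal N$ cancels it. If $m<n$, then $\mathcal N$ contributes $-2\sum_{i\le r<j}\sigma_i^{-2}\sum_l\omega_l\|L_{ij}y_l\|^2$. There are $k$ indices $j>r$, so the total is $-2$ times the second line of $\cD$. This proves \eqref{eq:evol}.

\paragraph{Step 3: Integration.}
We prove
\begin{equation}\label{eq:key}
\int_{\cC}\sum_i\frac{\psi_i}{g_i(\tau)}\|f_i(\tau)\|^2\,w\,d\sigma+\int_0^\tau\!\!\int_{\cC}\cD\,w\,d\sigma\,dt\ \le\ \int_{\cC}\sum_i\psi_i\,g_i(\tau)\,w\,d\sigma .
\end{equation}
To control the denominators, replace $g$ by $g^\varepsilon=g+\varepsilon\sigma$ with $\varepsilon>0$. The field $X\mapsto X$ is harmonic, so $g^\varepsilon$ solves the same equation as $g$. It also lies in $\cC$ on $\cC$. Steps~1 and~2 therefore hold for the corresponding $y^\varepsilon$, $J^\varepsilon$ and $\cD^\varepsilon$.

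By (P1), the functions $f_i/\sigma_i$, $g_i^\varepsilon/\sigma_i$ and $h_i/\sigma_i$ extend smoothly to all $\sigma\in\R^r$. Lemma~\ref{lem:g} gives $g_i^\varepsilon/\sigma_i\ge\varepsilon$. So $y_i^\varepsilon$ is smooth and even in every coordinate of $\sigma$. It and its derivatives grow at most polynomially, locally uniformly in $t>0$. The functions $h_i$ and $h_i/\sigma_i$ are Schwartz, uniformly on $[0,\tau]$. Hence $J^\varepsilon$ is smooth and rapidly decreasing, and $J^\varepsilon_r$ is odd in $\sigma_r$.

Let $I(t)=\int_{\cC}\sum_i(h_i/g_i^\varepsilon)\|f_i\|^2\,w\,d\sigma$. By \eqref{eq:evol} and (F2),
\[
I(\tau)+\int_s^\tau\!\!\int_{\cC}\cD^\varepsilon\,w\,d\sigma\,dt=I(s)\qquad(0<s<\tau).
\]
We have $\|f_i\|\le1$ and $0\le h_i/g_i^\varepsilon\le h_i/(\varepsilon\sigma_i)$. Also $g_i^\varepsilon(s)\to1+\varepsilon\sigma_i$ as $s\downarrow0$. Dominated convergence gives
\[
\limsup_{s\downarrow0}I(s)\le\int_{\cC}\sum_ih_i(0)\,w\,d\sigma=\int_{\cC}\sum_i\psi_i\,g_i(\tau)\,w\,d\sigma .
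\]
The equality is (F1) applied to the identity $\int\langle\sH_\tau q,P\rangle\,dX=\int\langle q,\sH_\tau P\rangle\,dX$. Letting $\varepsilon\downarrow0$ and using Fatou's lemma proves \eqref{eq:key}.

\paragraph{Step 4: The inequality.}
Take $\psi=\varphi\,c$, where $c\in\cC$ is constant and $\varphi\ge0$ is an arbitrary test function on $\cC^\circ$. Dropping $\cD$ from \eqref{eq:key} gives
\begin{equation}\label{eq:weighted}
\sum_ic_i\frac{\|f_i(\tau,\sigma)\|^2}{g_i(\tau,\sigma)}\le\sum_ic_i\,g_i(\tau,\sigma)
\qquad\text{for all }\tau>0,\ \sigma\in\cC^\circ,\ c\in\cC .
\end{equation}
At a given $\sigma$, choose $c=g(\tau,\sigma)$. Then $\sum_i\|f_i\|^2\le\sum_ig_i^2$, and this extends to $\cC$ by continuity. By \eqref{eq:sig}, it is the inequality of the theorem. The variance bound follows from $\Sig+\Var=r$.

\paragraph{Step 5: Equality.}
The rules $P(\cdot)R$ with $R\in O(n)$ clearly attain equality. Conversely, suppose equality holds at time $\tau$ for some $G\ne0$ with singular values $\sigma^0$. Choose test functions $\varphi_N\ge0$ on $\cC^\circ$ with $\int\varphi_Nw\,d\sigma=1$ and supports shrinking to $\sigma^0$. Apply \eqref{eq:key} with $\psi=\varphi_N\,g(\tau)$. Its first term and its right side have the same limit. So the integral of the corresponding $\cD_N$ tends to zero.

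Let $\pi_G$ be the law of $UGV$ for independent Haar matrices $U,V$. For $t<\tau$, the profiles $h_N(t)$ converge pointwise to a limit $h(t)$. By (F1), this limit is a positive multiple of the spectral profile of the measure $(\sH_\tau P)\,\pi_G$ convolved with a Gaussian of variance $\tau-t$. That measure is nonzero by Lemma~\ref{lem:g}. Hence $h(t)$ is analytic and not identically zero. By permutation symmetry, no component vanishes identically, so all $h_i(t)$ are positive almost everywhere on $\cC$.

The quantity $\cD$ is linear in $h$. By Fatou's lemma and continuity, it vanishes on $(0,\tau)\times\cC^\circ$ for the limiting $h$. Fix $t\in(0,\tau)$ and a ball in $\cC^\circ$ on which all $h_i>0$. There $0<\lambda<1$ in \eqref{eq:sos}, so on this ball
\[
\nabla y_l=0,\qquad W_{lj}=0\ \ (j\ne l),\qquad L_{ij}y_l=0\ \ (l\ne i,j),\qquad L_{ij}y_i=y_j\ \ (i<j\le r).
\]
When $i,j>r$, the third identity holds automatically, since $D_\sigma e^{\theta E_{ij}}=D_\sigma$.

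By the third identity and (P2), $y_l$ is invariant under left multiplication of $V$ by the stabilizer of $e_l$. So it is a smooth function of $v_l\in S^{n-1}$ alone. The second identity gives $L_{lj}^2y_l=-y_l$ for every $j\ne l$. Summing over $j$ gives $\Delta_{S^{n-1}}y_l=-(n-1)y_l$. Thus $y_l=v_lR_l$ for some matrix $R_l$. For $n=1$, the same conclusion follows from oddness. The fourth identity shows that all $R_l$ equal one matrix $R$.

We have shown that $\sH_tu=(\sH_tP)R$ on an open set, and hence everywhere by analyticity. Gaussian convolution is injective on bounded functions, so $u=P(\cdot)R$ almost everywhere. The bound $\|u\|_{\op}\le1$ forces $\|R\|_{\op}\le1$. Finally, $\overline{\Sig}_\tau(u;G)=\Sig_\tau(P;G)\,\|R\|_F^2/n$. Equality forces $\|R\|_F^2=n$, so $R$ is orthogonal. \qed

\subsection{Full Proof of Theorem~\ref{thm:point}}\label{app:point}

Here $r=n$. Put $N=ff^\top$ and $\Gamma=\diag(g)$. By equivariance, part (i) is the statement that $N\preceq\Gamma$ on $\cC\times O(n)$. Inner products of matrices are Frobenius products.

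\paragraph{Step 1: $N$ is a subsolution.}
Define $\delta_{ij}f=(L_{ij}-b_{ij}E_{ij})f$. Let $K$ be the diagonal matrix with
\[
K_{ii}=\sum_{j\ne i}a_{ij}(1-b_{ij}^2)+k\sigma_i^{-2}\ge0 .
\]
Completing the square in \eqref{eq:lap} gives $2\partial_tf=\cR f+\sum_{i<j}a_{ij}\delta_{ij}^2f-Kf$. For matrix-valued $Y$, define
\[
\hat\delta_{ij}Y=L_{ij}Y-b_{ij}(E_{ij}Y-YE_{ij}),\qquad
\cL Y=\cR Y+\sum_{i<j}a_{ij}\hat\delta_{ij}^2Y-KY-YK .
\]
These operators obey the product rule $\hat\delta_{ij}(AB^\top)=(\delta_{ij}A)B^\top+A(\delta_{ij}B)^\top$. Therefore
\[
2\partial_tN=\cL N-2\sum_l(\partial_lf)(\partial_lf)^\top-2\sum_{i<j}a_{ij}(\delta_{ij}f)(\delta_{ij}f)^\top\preceq\cL N .
\]

\paragraph{Step 2: $\Gamma$ is a supersolution.}
Since $\Gamma$ does not depend on $V$, two commutators give
\[
\hat\delta_{ij}^2\Gamma=2b_{ij}^2(g_j-g_i)(e_ie_i^\top-e_je_j^\top).
\]
So $\cL\Gamma$ is diagonal, with entries $\cR g_i-\sum_{j\ne i}2a_{ij}(g_i-b_{ij}^2g_j)-2kg_i/\sigma_i^2$. Comparing with \eqref{eq:A},
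\[
(2\partial_t\Gamma-\cL\Gamma)_{ii}=\sum_{j\ne i}2a_{ij}b_{ij}(1-b_{ij})g_j+\frac{kg_i}{\sigma_i^2}\ge0 .
\]

\paragraph{Step 3: Comparison.}
Let $Y=N-\Gamma$, so that $2\partial_tY\preceq\cL Y$. Use (F3) for the cone of negative semidefinite matrices. Then $\Psi(Y)=\frac12\|Y_+\|_F^2$, with gradient $Y_+$, the positive part of $Y$. Since $Y_+\succeq0$, we have $2\partial_t\Psi(Y)\le\langle Y_+,\cL Y\rangle$. We bound the three parts of $\cL$ in turn.

For the damping term, $\langle Y_+,KY+YK\rangle=2\operatorname{tr}(KY_+^2)\ge0$.

For the angular terms, fix $i<j$ and put $Y^\theta(V)=e^{-\theta b_{ij}E_{ij}}\,Y(e^{\theta E_{ij}}V)\,e^{\theta b_{ij}E_{ij}}$. The integral $\int\Psi(Y^\theta)\,dV$ does not depend on $\theta$. Convexity of $\Psi$ then gives $\int\langle Y_+,Y^\theta+Y^{-\theta}-2Y\rangle\,dV\le0$. Dividing by $\theta^2$ and letting $\theta\to0$ gives $\int\langle Y_+,\hat\delta_{ij}^2Y\rangle\,dV\le0$. Thus, at each $\sigma\in\cC^\circ$,
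\[
2\partial_t\int\Psi(Y)\,dV\le\int\langle Y_+,\cR Y\rangle\,dV .
\]

For the radial term, let $\chi=\exp(-\sqrt{1+|\sigma|^2})$. The polynomial $w$ is homogeneous of degree $mn-n$. Viewing $\chi$ as a function of $|\sigma|$, we get $\cR\chi=\chi''+(mn-1)\chi'/|\sigma|\le\chi$. On $\{\sigma_n=0\}$, (P1) shows that the last row and column of $Y$ vanish, so those of $Y_+$ vanish too. The other entries of $Y$ are even in $\sigma_n$. Hence $\partial_n[\Psi(Y)]=\langle Y_+,\partial_nY\rangle=0$ on this face, and $\partial_n\chi=0$ there as well. For each $V$, apply (F3), and then (F2) with $J=\chi\nabla[\Psi(Y)]-\Psi(Y)\nabla\chi$:
\[
\int_{\cC}\chi\langle Y_+,\cR Y\rangle\,w\,d\sigma\le\int_{\cC}\Psi(Y)\,(\cR\chi)\,w\,d\sigma\le\int_{\cC}\Psi(Y)\,\chi\,w\,d\sigma .
\]
So $e(t)=\iint\Psi(Y)\,\chi\,w\,d\sigma\,dV$ satisfies $2e'\le e$ for $t>0$.

Since $N\preceq I$, we have $\Psi(Y)\le\frac n2\max_i(1-g_i)^2$. Lemma~\ref{lem:g} and dominated convergence give $e(t)\to0$ as $t\downarrow0$. Gr\"onwall's inequality gives $e\equiv0$. By continuity, $N\preceq\Gamma$ on all of $\cC\times O(n)$, which proves (i).

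\paragraph{Step 4: The variance bound.}
Taking traces in (i) gives $\Sig_t(u;G)\le\sum_ig_i=\|p\|_*$. For flat $u$, it follows that
\[
\Var_t(u;G)\ge\sum_i(1-g_i)\ge\frac12\sum_i(1-g_i^2)=\frac12\Var_t(P;G).
\]

\paragraph{Step 5: Sharpness.}
Let $m=n\ge2$, let $G=\diag(\sigma)$ be positive definite, and take $u(X)=P(XG)$. This rule is flat and equivariant. Formula \eqref{eq:dP} at $G^2$ gives
\[
u'(G)[Y]_{ij}=\frac{\sigma_jY_{ij}-\sigma_iY_{ji}}{\sigma_i^2+\sigma_j^2},\qquad
\|u'(G)\|_{\HS}^2=\sum_{i\ne j}\frac1{\sigma_i^2+\sigma_j^2}=\sum_{i\ne j}\frac{1+b_{ij}}{(\sigma_i+\sigma_j)^2}.
\]
Choose $\sigma_i=\kappa^{-i}$ with $\kappa>1$, so that $b_{ij}\le2/\kappa$ for all $i\ne j$. By \eqref{eq:lin},
\[
\lim_{t\downarrow0}\frac{\Var_t(u;G)}{\Var_t(P;G)}\le\frac12+\frac1\kappa .
\]
Letting $\kappa\to\infty$ proves (iii). \qed

\subsection{Full Proof of Theorem~\ref{thm:top}}\label{app:top}

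We may take $G=D_\sigma$. At $X=UD_\sigma V$, consider the orthonormal directions
\[
Ue_le_i^\top V\quad(i\le n<l\le m),\qquad
\xi_{ij}=\tfrac1{\sqrt2}\,U(e_ie_j^\top-e_je_i^\top)V\quad(i<j\le n).
\]

\paragraph{Step 1: Directions that move the column space.}
Write $u(X)=XM(X)$, where $M(X)=X^\dagger u(X)$ is $C^1$. Then $u'(X)[Y]=YM+X\,M'[Y]$. For $Y=Ue_le_i^\top V$, the two terms are orthogonal. The first has norm $\sigma_i^{-1}|e_i^\top U^\top u(X)|=\sigma_i^{-1}$. So these directions contribute at least $(m-n)\sum_i\sigma_i^{-2}$.

\paragraph{Step 2: A noncontractible loop.}
Fix $i<j\le n$ and let $c(\theta)=Ue^{\theta E_{ij}}D_\sigma e^{\theta E_{ij}}V$ for $0\le\theta\le\pi$. This curve is closed, and its column space is constant. Hence $U^\top u(c(\theta))$ consists of a closed loop $R(\theta)\in O(n)$ stacked above zero rows. Deform $\sigma$ linearly to $(1,\dots,1)$. Since $u$ fixes matrices with orthonormal columns, this deforms $R$ through closed loops into $e^{2\theta E_{ij}}V$. That loop is one full planar rotation, which is not contractible in $O(n)$. So $R$ is not contractible either.

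\paragraph{Step 3: Its energy.}
If $R(0)^\top R(\theta)$ never had the eigenvalue $-1$, the Cayley transform would carry the loop into the vector space of skew matrices, where it contracts. So $-1$ is an eigenvalue at some $\theta_0$. Its multiplicity is even, because the determinant is $1$. Choose orthonormal $x_1,x_2$ in that eigenspace. Each curve $R(\theta)x_a$ is a closed curve on the unit sphere through two antipodal points, so its length is at least $2\pi$. By Cauchy--Schwarz,
\[
\frac1\pi\int_0^\pi\|R'(\theta)\|_F^2\,d\theta\ge\sum_{a=1}^2\frac1\pi\int_0^\pi|R'(\theta)x_a|^2\,d\theta\ge8 .
\]

\paragraph{Step 4: Averaging.}
The velocity $c'(\theta)$ equals $\sqrt2(\sigma_i+\sigma_j)\,\xi_{ij}$, computed in the frames $Ue^{\theta E_{ij}}$ and $e^{\theta E_{ij}}V$. For each $\theta$, these frames are again independent and Haar distributed. Therefore
\[
\iint\|u'(X)[\xi_{ij}]\|_F^2\,dV\,dU\ge\frac4{(\sigma_i+\sigma_j)^2}.
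\]
Summing over $i<j$ gives $2S(\sigma)$. Adding Step~1 proves the bound. Equality for $P$ follows from \eqref{eq:dP} and the formula after it. \qed

\subsection{Proof of Corollary~\ref{cor:mix}}\label{app:mix}

Write $\E_t$ for expectation over $t$. The mean updates have profiles $\tilde f=\E_tf$ and $\tilde g=\E_tg$, and $\tilde g\in\cC$ on $\cC$. On $\cC^\circ$, apply Cauchy--Schwarz and then \eqref{eq:weighted} with $c=\tilde g$:
\[
\sum_i\|\tilde f_i\|^2\le\sum_i\tilde g_i\,\E_t\frac{\|f_i\|^2}{g_i}\le\sum_i\tilde g_i^{\,2}.
\]
This extends to $\cC$ by continuity and gives the inequalities of Theorem~\ref{thm:avg}. For $m\ge n$, we have $\tilde f\tilde f^\top\preceq\E_t[ff^\top]\preceq\diag(\tilde g)$. This is Theorem~\ref{thm:point}(i), and (ii) follows by taking traces as before. \qed

\end{document}
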